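# I.I.D. Learning Rates at the Effective Sample Size, Given One Small β-Mixing Coefficient

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning rates for dependent samples are usually proved for one algorithm and one kind of process at a time. The general alternative, thinning the sample, loses a logarithmic or polynomial factor. We give a general reduction that avoids this loss. Suppose that $m$ identically distributed observations inflate the variance of sample means by a factor of at most $v$, and let $\tau\ge v$ be a known lag at which the mixing coefficient $\beta(\tau)$ is small. Then any classification algorithm can be converted into one whose expected excess error, outside an event of probability $32\beta(\tau)$, is at most four times that of the original on $cm/\tau$ independent samples, where $c$ is an absolute constant. Analogous bounds hold for regression and testing. No Markov property, stationarity or mixing rate is assumed, and the order $m/\tau$ cannot be improved in general. The conversion calls the algorithm exponentially often, and we show that a black-box conversion of this strength cannot be efficient. Under φ-mixing at rate $k^{-a}$, matching $n$ independent samples takes $O(n)$ observations with unlimited calls, but $n^{(2+a)/(1+a)+o(1)}$ in the worst case with polynomially many.**

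***Index Terms*—Effective sample size, learning rate, Markov chain, mixing, resampling, support vector machine classification (SVMC).**

## I. Introduction

Learning rates for support vector machine classification (SVMC) are well understood when the training samples are independent and identically distributed (i.i.d.) [2], [3]. Xu *et al.* [1] obtained the i.i.d. exponent for SVMC on uniformly ergodic Markov chain (u.e.M.c.) samples, and asked how a training set should be selected from a large dataset. Behind their theorem lies a question that is not specific to SVMC: how many independent samples is a dependent sample worth?

Earlier answers depend on the problem. Nobel and Dembo [4] transferred uniform laws of large numbers to β-mixing processes, and Yu [5] obtained rates by blocking. Steinwart and Christmann [6] proved fast rates for regularized algorithms under geometric mixing. Ziemann *et al.* [7] removed the loss due to blocking for the square loss on weakly sub-Gaussian classes. Deb and Mukherjee [8] recovered i.i.d. rates under conditions that relate the mixing rate to bracketing entropy.

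The standard method that applies to an arbitrary algorithm is thinning [5], recently used in this way in [9]. A subsample of $n$ points with spacing $g$ is within $(n-1)\beta(g)$ of an i.i.d. sample in total variation. From $m$ observations this gives $n\asymp m/\ln m$ under geometric mixing, and only $n\asymp m^{a/(1+a)}$ under mixing at rate $k^{-a}$. Yet sample means often behave as if $n\asymp m$ in both cases.

In this paper, we show that the effective sample size for means is available to every classification algorithm, regression algorithm and test. The observations must have a common law, and one β-mixing coefficient must be small. The coefficients need not decay. For example, at any fixed confidence, every polynomial i.i.d. rate for the excess misclassification error is attainable under φ-mixing at any polynomial rate. The result also gives the optimal order for long-range dependent Gaussian models, which need not be mixing.

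Our method trains the given algorithm on exponentially many subsamples and combines the outputs with signed weights. Under polynomial φ-mixing, we also determine the best exponent available to black-box schemes that use polynomially many subsamples.

Section II gives the definitions and the algorithm. Section III states and proves the learning rates, and Section IV treats the computational cost. Section V discusses sharpness and limitations, and Section VI concludes.

## II. Preliminaries

### A. Classification Algorithms

Let ψ be a probability distribution on a standard Borel space $\mathcal Z$. For classification, $\mathcal Z=\mathcal X\times\{-1,1\}$, the regression function is $f_\psi(x)=\mathrm E[Y|X=x]$, and the Bayes rule is $f_c=\operatorname{sgn}(f_\psi)$. The misclassification error $\mathcal R(f)=\Pr\{f(X)\ne Y\}$ satisfies

$$\mathcal R(f)-\mathcal R(f_c)=\int |f_\psi|\,\mathbf 1\{f\ne f_c\}\,d\psi_X. \tag{1}$$

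An algorithm maps $S\in\mathcal Z^n$ to a classifier $f_S$, jointly measurably and possibly at random. SVMC, with any kernel and any rule for its parameters, is an example. Its i.i.d. error is

$$\varepsilon_n=\mathrm E_{S\sim\psi^n}\big[\mathcal R(f_S)-\mathcal R(f_c)\big].$$

### B. Dependent Samples

Throughout, $Z_1,\dots,Z_m$ all have law ψ, and $\|P-Q\|_{TV}=\sup_F|P(F)-Q(F)|$.

*Definition 1:* Consider the past $(Z_s)_{s\le t}$ and the future $(Z_s)_{s\ge t+k}$. The following coefficients are suprema over $t$.

1) $\beta(k)$ is the total variation distance between their joint law and the product of their laws.
2) $\varphi(k)$ is the essential supremum of the total variation distance between the law of the future given the past and its unconditional law.
3) $\rho(k)$ is the largest correlation between square-integrable functions of the past and of the future.

These coefficients are nonincreasing, with $\beta\le\varphi$ and $\rho\le2\sqrt\varphi$ [10].

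*Definition 2:* The variance inflation $v=v(m)$ is the least $v\ge1$ such that

$$\operatorname{Var}\Big(\sum_{t\in I}f(Z_t)\Big)\le v\,|I|\operatorname{Var}_\psi(f)$$

for all $I\subseteq\{1,\dots,m\}$ and $f\in L^2(\psi)$.

Thus $m/v$ is the effective sample size for means. It depends only on the laws of the pairs $(Z_s,Z_t)$.

### C. Signed Resampling Algorithm

Let $N$ be a power of two. The *cut* $c$ is the position between the indices $c$ and $c+1$. For $M=2,4,\dots,N$, let $\mathcal D_M$ be the partition of $\{1,\dots,N\}$ into $M$ equal intervals, called *blocks*. Its cuts are the $M-1$ positions between adjacent blocks. A set $U\subseteq\{1,\dots,N-1\}$ is *θ-sparse* if, for every $M$, it contains at most $\theta M$ cuts of $\mathcal D_M$.

Lemma 2 below assigns to each $1/4$-sparse $U$ real weights $p^U(S)$ on the $n$-subsets $S$ of $\{1,\dots,N\}$. These weights sum to one and depend only on $n$, $N$ and $U$.

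**Algorithm 1** Signed Resampling

*Input:* The sample, an integer τ, and a symmetric statistic $A:\mathcal Z^n\to\mathbb R$.

*Step 1:* Let $N$ be the largest power of two with $4N\tau\le m$. For $b=1,\dots,2N$, independently choose a uniform index in the window $\{2(b-1)\tau+1,\dots,(2b-1)\tau\}$. Let $W_b$ be the observation with that index.

*Step 2:* Draw $s$ uniformly from $\{0,\dots,N-1\}$, and set $W'_i=W_{s+i}$ for $1\le i\le N$.

*Step 3:* For every $1/4$-sparse $U$, compute $L_U=\sum_Sp^U(S)A(W'_S)$.

*Step 4:* Output $\widehat A=\min_U\max_{U'}L_{U\cup U'}$, where $U$ and $U'$ range over the $1/8$-sparse sets.

*Remark 1:* The set $U$ is a guess at the cuts across which the observed sample is strongly dependent. We will show that $L_U$ is accurate whenever $U$ contains all such cuts. Step 4 uses this fact without having to identify them.

## III. Estimating Learning Rates

### A. Main Results

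*Theorem 1:* Let $\tau\ge v$ and $m\ge2^{32}\tau n$. There is an event $G$ with $\Pr(G)\ge1-32\beta(\tau)$ such that, for every bounded symmetric measurable $A:\mathcal Z^n\to\mathbb R$,

$$\mathrm E\Big[\big(\widehat A-\mathrm E_{\psi^n}A\big)^2\mathbf 1_G\Big]\le 2^{32}\,\frac{\tau n}{m}\operatorname{Var}_{\psi^n}(A). \tag{2}$$

The event $G$ does not depend on $A$.

On $m/\tau$ i.i.d. observations, Hoeffding's U-statistic with kernel $A$ has variance at most $(\tau n/m)\operatorname{Var}(A)$ [11]. Theorem 1 recovers this bound up to a constant, even when $n$ is proportional to $m/\tau$.

Given a learning algorithm, let $A_x(S)$ be the average of $f_S(x)$ over the orderings of $S$ and over any internal randomness. We apply Algorithm 1 to each $A_x$, using the same draws in Steps 1 and 2.

*Theorem 2:* Let $\tau\ge v$ and $m\ge2^{34}\tau n$, and let $G$ be as in Theorem 1.

1) For every classification algorithm, the classifier $\hat f(x)=\operatorname{sgn}(\widehat A_x)$ satisfies
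$$\mathrm E\big[(\mathcal R(\hat f)-\mathcal R(f_c))\mathbf 1_G\big]\le4\varepsilon_n.$$
2) For every algorithm with uniformly bounded real outputs, every σ-finite measure ν and every measurable $h$, the function $\hat f(x)=\widehat A_x$ satisfies
$$\mathrm E\big[\|\hat f-h\|_{L^2(\nu)}^2\mathbf 1_G\big]\le2\,\mathrm E_{S\sim\psi^n}\|f_S-h\|_{L^2(\nu)}^2.$$
3) A test with values $\pm1$ and error probability $p$ under $\psi^n$ yields a test with error probability at most $4p+32\beta(\tau)$.

*Corollary 1:* Fix $0<\delta<1/2$. In each case below, provided $n\ge1$, every classification algorithm yields a classifier with

$$\mathcal R(\hat f)-\mathcal R(f_c)\le4\varepsilon_n/\delta$$

with probability at least $1-2\delta$. Here $c>0$ is an absolute constant.

1) The sample is a stationary u.e.M.c. whose transition kernel satisfies $\sup_z\|P^{t_0}(z,\cdot)-\psi\|_{TV}\le1/4$, and $n=\lfloor cm/(t_0\ln(1/\delta))\rfloor$.
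2) The sample comes from an infinite sequence with $\beta(k)\to0$ at any rate, and $n=\lfloor c'm/v(m)\rfloor$. The constant $c'>0$ depends only on δ and β.
3) In case 2), suppose also that $\sum_i\rho(2^i)<\infty$. Then one may take $n=\lfloor c''m\rfloor$, with $c''>0$ independent of $m$. Both conditions hold if $\sum_i\sqrt{\varphi(2^i)}<\infty$.
4) The sample is $Z_t=F(\xi_t,\zeta_t)$, where $(\xi_t)$ is a stationary standard Gaussian sequence and $(\zeta_t)$ is an independent i.i.d. sequence. The correlations of $(\xi_t)$ satisfy $|r(k)|\le k^{-a}$ with $0<a<1$, and $n=\lfloor c(1-a)\delta m^a\rfloor$.

*Remark 2:* Suppose that an i.i.d. analysis gives $\varepsilon_n=O(n^{-\theta})$.

1) For a stationary u.e.M.c. we obtain the rate $(m/t_0)^{-\theta}$. Unlike [1], this requires no further assumption on the kernel, the capacity or the algorithm.
2) If $\varphi(k)=O(k^{-a})$, the thinning bound gives $m^{-\theta a/(1+a)}$, whereas we obtain $m^{-\theta}$. We still obtain $m^{-\theta}$ if $\varphi(k)=O(\ln^{-3}k)$, where the thinning bound gives no polynomial rate.
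3) Algorithm 1 uses no knowledge of ψ. Hence these bounds are uniform over any class of distributions on which the i.i.d. bound is uniform.

### B. Main Tools

We use four lemmas. Lemma 1 constructs a signed design in the sense of Graver and Jurkat [12]. Lemmas 2 and 3 are the main new tools. The truncated likelihood ratio in Lemma 3 resembles approximate max-information [13], and the comparison of two guesses in Step 4 is a familiar device in robust estimation [14]. Lemma 4 is Ibragimov's doubling argument [15].

*Lemma 1:* Let $|\Omega|=3k$ and let $B$ be a $k$-subset of Ω. There are real numbers $\alpha(R)$, indexed by the $2k$-subsets of Ω, such that $\sum_R|\alpha(R)|\le12^k$ and

$$\sum_{R\supset B'}\alpha(R)=\binom{2k}{k}\mathbf 1\{B'=B\}\quad\text{for every $k$-subset }B'\subset\Omega. \tag{3}$$

*Proof:* We have $R\supset B'$ exactly when the $k$-set $\Omega\setminus R$ is disjoint from $B'$. So the matrix of (3) is the adjacency matrix of the Kneser graph on the $k$-subsets of Ω. It is symmetric, with eigenvalues $(-1)^i\binom{2k-i}{k-i}$ for $0\le i\le k$ [16]. All have modulus at least one, so (3) has a solution with $\|\alpha\|_2\le4^k$. There are at most $8^k$ unknowns, whence $\|\alpha\|_1\le4^k8^{k/2}\le12^k$. ■

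A family $B\subseteq\mathcal D_M$ is *$U$-separated* if between any two of its blocks there is a cut of $\mathcal D_M$ outside $U$. Let $u_B$ be the law of a random set containing one independent uniform index from each block of $B$.

The *$j$-marginal* of a signed measure $p$ on $k$-sets is the measure $J\mapsto\binom kj^{-1}\sum_{S\supset J}p(S)$ on $j$-sets. Taking marginals preserves total mass and is transitive. The $j$-marginal of $u_B$ is the average of $u_{B'}$ over the $j$-element subfamilies $B'$ of $B$.

Let $M(j)$ be the least power of two that is at least $2j$, so that $M(j)<4j$.

*Lemma 2:* Let $4n\le N$ and let $U$ be $1/4$-sparse. There is a signed measure $p^U$ of mass one on the $n$-subsets of $\{1,\dots,N\}$ whose $j$-marginal, for every $1\le j\le n$, has the form

$$\sum_Bc_j(B)\,u_B,\qquad\sum_B|c_j(B)|\le144^j. \tag{4}$$

Here $B$ ranges over the $U$-separated families of $j$ blocks of $\mathcal D_{M(j)}$.

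*Proof:* For $k=1,2,4,\dots,M(n)/2$, we construct a linear combination $p_k$ of measures $u_B$, where each $B$ is a $U$-separated family of $k$ blocks of $\mathcal D_{2k}$. Its coefficients will have absolute sum at most $12^{k-1}$, and $p_k$ will be the $k$-marginal of $p_{2k}$. Let $p_1$ be uniform.

Suppose that $p_k$ is given. Splitting each block in half writes each of its measures as an average of measures $u_B$ with $B\subset\mathcal D_{4k}$ and $|B|=k$. These families are still $U$-separated, because every cut of $\mathcal D_{2k}$ is a cut of $\mathcal D_{4k}$.

At most $k$ cuts of $\mathcal D_{4k}$ lie in $U$. The other cuts therefore divide its $4k$ blocks into at least $3k$ runs, and the blocks of $B$ lie in distinct runs. Adding one block from each of $2k$ further runs gives a $U$-separated family $\Omega\supset B$ of size $3k$.

Replace $u_B$ by $\sum_R\alpha(R)u_R$, with α from Lemma 1. By (3), this measure has $k$-marginal $u_B$. Making the replacement in every term defines $p_{2k}$ and multiplies the bound on the coefficients by $12^k$.

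Finally, let $p^U$ be the $n$-marginal of the last measure constructed. For $j\le n$, its $j$-marginal is that of $p_k$ with $k=M(j)/2<2j$. This gives (4). ■

*Lemma 3:* Let $W_1,\dots,W_\ell$ be random elements. Suppose that at every cut, the joint law of the two sides is within $\beta_0$ of the product of their laws in total variation. Then each cut can be declared *good* or *bad*, as a measurable function of $W$, so that the following hold.

1) Each cut is bad with probability at most $2\beta_0$.
2) For fixed cuts $c_1<\dots<c_k$ and measurable $h\ge0$,
$$\mathrm E\big[h(W)\mathbf 1\{c_1,\dots,c_k\text{ are good}\}\big]\le2^k\int h\,dQ, \tag{5}$$
where $Q$ is the product of the laws of the $k+1$ segments determined by these cuts.

*Proof:* Write $P_{(i,j]}$ for the law of $(W_{i+1},\dots,W_j)$. For $0\le i<c<\ell$, let $F_{i,c}$ be the positive set in a Hahn decomposition of

$$P_{(i,\ell]}-2P_{(i,c]}\otimes P_{(c,\ell]}.$$

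We regard it as an event that depends only on the coordinates after $i$. Declare $c$ bad on $F_c=\bigcup_{i<c}F_{i,c}$.

For 1), put $P=P_{(0,\ell]}$ and $Q_c=P_{(0,c]}\otimes P_{(c,\ell]}$. The events

$$D_i=F_{i,c}\setminus\bigcup_{i<i'<c}F_{i',c}$$

partition $F_c$. Each $D_i$ lies in $F_{i,c}$ and depends only on the coordinates after $i$. On these coordinates $Q_c$ has marginal $P_{(i,c]}\otimes P_{(c,\ell]}$, so $P(D_i)\ge2Q_c(D_i)$. Summing gives $P(F_c)\ge2Q_c(F_c)$, and hence

$$P(F_c)\le2\big(P(F_c)-Q_c(F_c)\big)\le2\beta_0.$$

For 2), put $c_0=0$. If all the cuts are good, then $W$ avoids $F_{c_{i-1},c_i}$ for each $i$. Outside $F_{0,c_1}$ we have $P\le2P_{(0,c_1]}\otimes P_{(c_1,\ell]}$. The remaining events depend only on the coordinates after $c_1$. We may therefore repeat the argument with $P_{(c_1,\ell]}$ and $F_{c_1,c_2}$, and so on. After $k$ steps we obtain (5). ■

*Lemma 4:* We have $v(m)\le200\exp\big(4\sum_{0\le i\le\log_2m}\rho(2^i)\big)$.

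*Proof:* Let $f$ have mean zero and variance one. Let $b_h$ be the largest $L^2$ norm of $\sum_{t\in I}f(Z_t)$ over $|I|\le2^h$, and put $\ell_h=\lceil2^{h/4}\rceil$. Split a set of at most $2^{h+1}$ indices into its first $2^h$ elements, the next $\ell_h$, and the rest. This gives

$$b_{h+1}\le\sqrt{2+2\rho(\ell_h)}\,b_h+\ell_h.$$

Since $b_0=1$, iteration yields $2^{-h/2}b_h\le10\exp\big(\frac12\sum_{i<h}\rho(\ell_i)\big)$. Now use $\ell_i\ge2^{\lfloor i/4\rfloor}$ and round $|I|$ up to a power of two. ■

### C. Proofs of Main Results

*Proof of Theorem 1:* The choice of $N$ gives $N>m/(8\tau)$. Hence

$$\kappa:=2^{28}n/N\le2^{31}\tau n/m\le1/2.$$

*Step 1: The selected sample.* Each $W_b$ has law ψ. Given $Z$, the $W_b$ are independent, and $\mathrm E[f(W_b)|Z]$ is the average of $f$ over window $b$. Decomposing the variance conditionally on $Z$ gives, for every index set $I$,

$$\operatorname{Var}\Big(\sum_{b\in I}f(W_b)\Big)\le\Big(1+\frac v\tau\Big)|I|\operatorname{Var}_\psi(f)\le2|I|\operatorname{Var}_\psi(f). \tag{6}$$

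Distinct windows are more than τ apart, and the indices on the two sides of a cut are drawn independently. So Lemma 3 applies to $W_1,\dots,W_{2N}$ with $\beta_0=\beta(\tau)$.

*Step 2: The event $G$.* Let $U^*=\{1\le c<N:s+c\text{ is bad}\}$, and let $G$ be the event that $U^*$ is $1/8$-sparse.

For $x\in\mathbb Z/N\mathbb Z$, let $\chi(x)$ count the bad cuts of $W$ that are congruent to $x$. The number of cuts of $\mathcal D_M$ in $U^*$ is at most $M\chi_M(s)$, where

$$\chi_M(s)=\frac1M\sum_{i=0}^{M-1}\chi(s+iN/M).$$

For fixed $W$, $\chi_M(s)$ is the conditional expectation of $\chi(s)$ given $s\bmod N/M$. Thus $\chi_N,\chi_{N/2},\dots,\chi_2$ is a nonnegative martingale. Doob's maximal inequality and Lemma 3 give

$$\Pr(G^c)\le8\,\mathrm E\chi(s)\le8\cdot\frac{2N\cdot2\beta(\tau)}{N}=32\beta(\tau).$$

*Step 3: A pathwise bound.* Put $\mu=\mathrm E_{\psi^n}A$ and

$$A_j(z_1,\dots,z_j)=\int A\,d\big[(\delta_{z_1}-\psi)\otimes\cdots\otimes(\delta_{z_j}-\psi)\otimes\psi^{n-j}\big].$$

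Each $A_j$ has ψ-mean zero in each argument. The Hoeffding decomposition [11] is the pointwise identity

$$A(z_1,\dots,z_n)=\mu+\sum_{j=1}^n\sum_{|J|=j}A_j(z_J).$$

With $\sigma_j^2=\binom nj\|A_j\|^2_{L^2(\psi^j)}$, we have $\sum_j\sigma_j^2=\operatorname{Var}_{\psi^n}(A)$.

For a family $B$ of $j$ blocks, let $\bar A_B=\sum_Ju_B(J)A_j(W'_J)$. Lemma 2 gives

$$L_U-\mu=\sum_{j=1}^n\binom nj\sum_Bc_j(B)\bar A_B.$$

Let $\Xi_j$ be the maximum of $|\bar A_B|$ over the $U^*$-separated families of $j$ blocks of $\mathcal D_{M(j)}$, or zero if there are none. If $U\supseteq U^*$, every $U$-separated family is $U^*$-separated. So, for every $1/4$-sparse $U\supseteq U^*$,

$$|L_U-\mu|\le\Xi:=\sum_{j=1}^n144^j\binom nj\Xi_j. \tag{7}$$

On $G$, the set $U^*$ is an admissible choice in Step 4 of Algorithm 1. Choosing it in the minimum gives $\widehat A\le\mu+\Xi$. Choosing it in each maximum gives $\widehat A\ge\mu-\Xi$. Therefore $|\widehat A-\mu|\mathbf 1_G\le\Xi$.

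*Step 4: The second moment.* Fix $s$ and $j$, and write $M=M(j)$. Fix a family $B$ of $j$ blocks, together with $j-1$ cuts of $\mathcal D_M$, one between each pair of consecutive blocks of $B$.

Under the measure $Q$ of Lemma 3 for these cuts, shifted by $s$, the blocks of $B$ are independent and each has its true law. We can therefore apply (6) to one argument of $A_j$ at a time, conditioning on the other blocks. This gives

$$\int\bar A_B^2\,dQ\le(2M/N)^j\|A_j\|^2_{L^2(\psi^j)}.$$

There are at most $4^M$ choices of the family and the cuts. Every $U^*$-separated family has a choice of cuts that are all good. By (5) and $M<4j$,

$$\mathrm E\,\Xi_j^2\le4^M2^j\Big(\frac{2M}N\Big)^j\|A_j\|^2_{L^2(\psi^j)}\le\Big(\frac{4096j}N\Big)^j\|A_j\|^2_{L^2(\psi^j)}.$$

We have $\binom nj\le(en/j)^j$ and $144^2\cdot4096e<2^{28}$. Hence the $j$th term of Ξ has $L^2$ norm at most $\kappa^{j/2}\sigma_j$. The Minkowski and Cauchy–Schwarz inequalities yield

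$$\mathrm E\,\Xi^2\le\Big(\sum_j\kappa^{j/2}\sigma_j\Big)^2\le\frac{\kappa}{1-\kappa}\sum_j\sigma_j^2\le2\kappa\operatorname{Var}_{\psi^n}(A).$$

This proves (2). ■

*Proof of Theorem 2:* The factor multiplying the variance in (2) is now at most $1/4$.

Fix $x$, and let $p(x)$ be the i.i.d. probability that $f_S(x)\ne f_c(x)$. Then $f_c(x)\mathrm EA_x=1-2p(x)$. Since $|A_x|\le1$, we also have $\operatorname{Var}(A_x)\le4p(x)$.

If $p(x)\le1/4$, then $\hat f(x)\ne f_c(x)$ forces $|\widehat A_x-\mathrm EA_x|\ge1/2$. Chebyshev's inequality gives

$$\Pr\big(G\cap\{\hat f(x)\ne f_c(x)\}\big)\le4p(x).$$

If $p(x)>1/4$, this bound is trivial. Since $G$ is the same for every $x$, integration using (1) proves 1). The same argument at a single point proves 3).

For 2), inequality (2) gives

$$\mathrm E\big[(\widehat A_x-h(x))^2\mathbf 1_G\big]\le2\operatorname{Var}(A_x)+2(\mathrm EA_x-h(x))^2=2\,\mathrm E(A_x-h(x))^2.$$

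Apply Jensen's inequality to the average defining $A_x$, and integrate over $x$. ■

*Proof of Corollary 1:* By Theorem 2 and Markov's inequality, it suffices to find a suitable $\tau\ge v$ with $32\beta(\tau)\le\delta$.

In case 1), $\varphi(k)\le2^{-\lfloor k/t_0\rfloor}$, so $v\le1+2\sum_k\rho(k)\le14t_0$. Take $\tau=t_0\max\{14,\lceil\log_2(32/\delta)\rceil\}$.

In case 2), take the larger of $\lceil v\rceil$ and the first lag at which $\beta\le\delta/32$. Case 3) then follows from Lemma 4.

In case 4), keep every $g$th observation, where $g=\lceil32m^{1-a}/((1-a)\delta)\rceil$. Then

$$\eta:=\sum_{1\le k\le m/g}(gk)^{-a}\le\frac{m^{1-a}}{(1-a)g}\le\frac\delta{32}.$$

Functions of two jointly Gaussian variables with correlation $r$ have correlation at most $|r|$ [17]. So the retained sequence has $v\le1+2\eta\le2$.

Let Σ be the covariance matrix of the retained $\xi_t$. Let $\Sigma_0$ be obtained from Σ by setting the entries across a given cut to zero. Then $\Sigma_0\succeq(1-2\eta)I$. Since $k(gk)^{-a}\le\eta$ for $k\le m/g$,

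$$\|\Sigma-\Sigma_0\|_F^2\le2\sum_{k\le m/g}k(gk)^{-2a}\le2\eta^2.$$

The eigenvalues $\lambda_i$ of $\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$ thus satisfy $\sum_i\lambda_i^2\le4\eta^2$. The relative entropy of $N(0,\Sigma)$ with respect to $N(0,\Sigma_0)$ is

$$\tfrac12\sum_i\big(\lambda_i-\ln(1+\lambda_i)\big)\le2\eta^2.$$

By Pinsker's inequality, the retained sequence has $\beta(1)\le\eta$. Apply Theorem 2 to it with $\tau=2$. ■

## IV. Computational Cost of Resampling

Algorithm 1 may call $A$ on $2^{O(n)}$ subsamples when $m\asymp\tau n$. We now determine what fewer calls can achieve under polynomial φ-mixing.

### A. One Call

The random selection in Step 1 already improves on the thinning bound.

*Theorem 3:* Suppose that $\varphi(k)\le Kk^{-a}$ for all $k$, where $a>0$, and that $m\ge2ng$. Select $W_1,\dots,W_n$ as in Step 1, with $g$ in place of τ. Then

$$\|\operatorname{Law}(W_1,\dots,W_n)-\psi^n\|_{TV}^2\le C\,n\,g^{-1-a}\ln(eg),$$

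where $C$ depends only on $a$ and $K$.

*Proof:* By Lemma 4, $v\le C$. Fix $k_0$ with $\varphi(k_0)\le1/8$, a window $I$, and a function $f$ with $|f|\le1$. Put

$$S_J=\sum_{t\in J}(f(Z_t)-\psi f),\qquad u=\sqrt{8vg\operatorname{Var}_\psi(f)}+2k_0.$$

For an interval $J=(t,t']\subseteq I$, discard its first $k_0$ terms and apply Chebyshev's inequality to the rest. This gives $\Pr(|S_J|>u\mid Z_1,\dots,Z_t)\le1/4$.

We next use a standard stopping argument (cf. [18]). Suppose that a partial sum started after time $t$ exceeds $2u$ in modulus, and stop at the first such time. With conditional probability at least $3/4$, the sum from $t+1$ to the end of $I$ then exceeds $u$ in modulus. So such a crossing has probability at most $1/3$ given $Z_1,\dots,Z_t$. Restarting after each crossing gives

$$\Pr\big(|S_I|>i(2u+2)\mid\mathcal F\big)\le3^{-i},\qquad i=0,1,2,\dots, \tag{8}$$

where $\mathcal F$ is generated by the observations up to the end of the previous window. The same bound holds unconditionally.

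The conditional and unconditional laws of $S_I$ differ by at most $\epsilon=\min\{1,Kg^{-a}\}$ in total variation. Let ν be the law, given $\mathcal F$, of the point selected in $I$. Integrating the differences of the tail probabilities gives

$$g|\nu f-\psi f|=\big|\mathrm E[S_I|\mathcal F]\big|\le2(2u+2)\sum_{i\ge0}\min\{\epsilon,3^{-i}\}\le Cu\epsilon', \tag{9}$$

where $\epsilon'=\epsilon\ln(e/\epsilon)\le1$.

Almost surely, (9) holds for all rational-valued simple $f$ with $|f|\le1$ over a countable generating algebra. By approximation in $L^1(\nu+\psi)$, it holds for all measurable $f$ with $|f|\le1$. Take $f=d(\nu-\psi)/d(\nu+\psi)$, and put

$$\Delta=\nu f-\psi f=\int f^2\,d(\nu+\psi)\ge\operatorname{Var}_\psi(f).$$

Then (9) gives $g\Delta\le C\epsilon'(1+\sqrt{g\Delta})$, so $\Delta\le\Delta_0:=C'\epsilon'/g$.

The Hellinger affinity of ν and ψ is at least $1-\Delta/2$. By concavity, the law of $W_b$ given $W_1,\dots,W_{b-1}$ has affinity at least $1-\Delta_0/2$ with ψ. We may assume $\Delta_0\le1$. The joint law then has affinity at least $(1-\Delta_0/2)^n$ with $\psi^n$. Its squared total variation distance from $\psi^n$ is therefore at most $1-(1-\Delta_0/2)^{2n}\le n\Delta_0$. ■

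### B. A Lower Bound on the Number of Calls

A *resampling scheme* sees $Z_1,\dots,Z_m$ and may request $A(Z_S)$ for adaptively chosen $n$-subsets $S\subseteq\{1,\dots,m\}$. It may be randomized, but it has no other information about $A$ or ψ. Thinning, bagging without replacement and Algorithm 1 are examples.

*Theorem 4:* Let $a>0$, $2\le n\le m$ and $L=\lceil2m/n\rceil$. There is a finite space $\mathcal Z$ such that, for every resampling scheme making at most $T$ calls, there exist:

1) laws $\psi_{+1},\psi_{-1}$ and a symmetric $A:\mathcal Z^n\to\{-1,0,1\}$ with $\psi_\theta^n\{A=\theta\}\ge0.99$ for both θ;
2) stationary sequences with marginals $\psi_\theta$ and $\varphi(k)\le k^{-a}$,

for which, for some θ, the output of the scheme differs from θ with probability at least

$$0.49-T\exp\big(-n/(3L^{1+a})\big).$$

*Proof:* Let $\mathbb F$ be a finite field with at least $100m^2$ elements, and let $V=\mathbb F^{L+1}$. Take $\mathcal Z=\{\pm1\}\times V\times(V\setminus\{0\})$, and let $\psi_\theta$ be uniform on the points $(\theta,u,w)$.

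Set $A=0$ if $u_i\cdot w_j=0$ for some $i\ne j$. Otherwise let $A$ be the sign of the sum of the first coordinates. Under $\psi_\theta^n$, the first case has probability at most $n^2/|\mathbb F|\le0.01$.

Let the $u_t$, $t\in\mathbb Z$, be i.i.d. uniform on $V$. Independently mark each time with probability $p=L^{-1-a}$. Given these variables, draw the $w_t$ independently. At an unmarked time, $w_t$ is uniform on $V\setminus\{0\}$. At a marked time, it is uniform on the nonzero vectors orthogonal to $u_{t-1},\dots,u_{t-L}$. Put $Z_t=(\theta,u_t,w_t)$.

The vector $w_t$ is independent of $u_t$, and it is uniform by invariance under changes of basis. So $Z_t$ has law $\psi_\theta$. If no time in $(t,t+L]$ is marked, the observations after $t$ do not depend on the past. Hence $\varphi(k)\le pL=L^{-a}$ for all $k$. Also $\varphi(k)=0$ for $k>L$, so $\varphi(k)\le k^{-a}$.

Now choose θ uniformly, and rename the points of $\mathcal Z$ by a uniformly random permutation, applied to the data, the laws and $A$. With probability at least $0.99$ the observations are distinct. On this event, the displayed data can be coupled with a uniformly random sequence of distinct names that is independent of θ and of the marks.

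Run the scheme on that sequence and answer every call with $0$. Its queries and output are independent of θ and of the marks, so it errs with probability at least $1/2$.

In any $n$-subset $S$, fewer than $n/2$ gaps between consecutive elements exceed $L$. Thus at least $\lfloor n/2\rfloor\ge n/3$ elements have a predecessor in $S$ within distance $L$. If one of them is marked, then $A(Z_S)=0$. The real run therefore agrees with the simulated one, except with probability at most $0.01+Te^{-pn/3}$. Averaging gives a fixed permutation and a value of θ with the stated error. ■

*Remark 3:* Suppose that $\varphi(k)\le k^{-a}$, and that a test with error $0.01$ on $n$ i.i.d. samples is to be matched with error $1/3$.

1) With $2^{O(n)}$ calls, $O(n)$ observations suffice by Theorem 1.
2) With one call, $O(n^{(2+a)/(1+a)}\ln n)$ observations suffice by Theorem 3. The thinning bound requires order $n^{(1+a)/a}$.
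3) With $n^{(2+a)/(1+a)-\epsilon}$ observations, $\exp(\Omega(n^\epsilon))$ calls are necessary by Theorem 4.

## V. Discussion

### A. Sharpness of the Effective Sample Size

A sample that can be simulated from $n'$ i.i.d. draws, without knowledge of ψ, is worth at most $n'$ such draws. This shows that $v$ cannot be replaced by a smaller order in general.

*Proposition 1:* Let $Z_t=\theta+\xi_t$, where θ is unknown and $(\xi_t)$ is a stationary standard Gaussian sequence. Suppose that its correlation function is known, is convex on $\{0,1,\dots\}$, and decreases to zero. Then $Z_1,\dots,Z_m$ can be simulated from $n'=\lceil2m/v\rceil$ independent $N(\theta,1)$ variables.

*Proof:* Taking second differences writes the correlation function as $r(k)=\sum_{L\ge1}\omega_L(1-k/L)_+$, where the $\omega_L$ are nonnegative and sum to one. By [17] and a bound on row sums, $v\le\sum_L\omega_L\min\{L,m\}$.

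For $x\in\mathbb R^m$, the Cauchy–Schwarz inequality gives

$$\sum_{s,t}x_sx_t\Big(1-\frac{|s-t|}L\Big)_+=\frac1L\sum_{i=1}^{m+L-1}\Big(\sum_{i-L<t\le i}x_t\Big)^2\ge\frac{L}{m+L-1}\Big(\sum_tx_t\Big)^2.$$

Since $L/(m+L-1)\ge\min\{L,m\}/(2m)$, the covariance matrix satisfies $\Sigma\succeq\mathbf 1\mathbf 1^{\mathsf T}/n'$. Put the mean of the $n'$ draws in every coordinate, and add an independent centered Gaussian vector with covariance $\Sigma-\mathbf 1\mathbf 1^{\mathsf T}/n'$. ■

For $r(k)=(1+k)^{-a}$ with $a<1$, we have $v\asymp m^{1-a}$. So the order $m^a$ in Corollary 1 is optimal. The order $m/t_0$ is optimal as well. The chain that redraws its state from ψ with probability $1/t$, and otherwise stays put, admits $t_0=2t$ and uses at most $1+m/t$ draws on average.

### B. Role of the Mixing Coefficient

A bound on $v$ alone is not sufficient. Let ψ be uniform on an unknown subspace of $\mathbb F_2^d$. Draw $k$ independent vectors from ψ, list their $2^k-1$ nontrivial linear combinations, and repeat. The resulting sequence is pairwise independent, so $v=1$. Its first $m$ terms are nevertheless determined by $k\lceil m/(2^k-1)\rceil$ draws.

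### C. Limitations

Theorems 1 and 2 describe what is statistically attainable. Their constants are large, and they require a known admissible lag τ. When applied to SVMC, they produce a combination of many SVM classifiers. They do not analyze a single SVM trained on the whole trajectory, or the loss-based sampler of [1].

The event $G$ fails with probability up to $32\beta(\tau)$, so the rates in Corollary 1 are stated at fixed confidence. We also do not treat arbitrary losses, such as the supremum norm or the excess error relative to a class that omits the Bayes rule.

## VI. Conclusion

For identically distributed observations, one small β-mixing coefficient and a variance bound for sample means suffice to transfer i.i.d. guarantees for classification, regression and testing. The resulting sample size has the optimal order for uniformly ergodic chains and for long-range dependent Gaussian models. Under polynomial φ-mixing the statistical cost of dependence is a constant factor, while black-box schemes with polynomially many calls pay a polynomial factor whose exponent we have determined.

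Two questions remain open here. The first is whether a constant factor also suffices for every metric loss. The second is which algorithms have enough structure to admit an efficient conversion.

## References

[1] J. Xu, Y. Y. Tang, B. Zou, Z. Xu, L. Li, Y. Lu, and B. Zhang, "The generalization ability of SVM classification based on Markov sampling," *IEEE Trans. Cybern.*, vol. 45, no. 6, pp. 1169–1179, 2015.

[2] D. R. Chen, Q. Wu, Y. Ying, and D. X. Zhou, "Support vector machine soft margin classifiers: Error analysis," *J. Mach. Learn. Res.*, vol. 5, pp. 1143–1175, 2004.

[3] I. Steinwart and C. Scovel, "Fast rates for support vector machines using Gaussian kernels," *Ann. Statist.*, vol. 35, no. 2, pp. 575–607, 2007.

[4] A. Nobel and A. Dembo, "A note on uniform laws of averages for dependent processes," *Statist. Probab. Lett.*, vol. 17, pp. 169–172, 1993.

[5] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, vol. 22, no. 1, pp. 94–116, 1994.

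[6] I. Steinwart and A. Christmann, "Fast learning from non-i.i.d. observations," in *Proc. Adv. Neural Inf. Process. Syst.*, vol. 22, 2009, pp. 1768–1776.

[7] I. Ziemann, S. Tu, G. J. Pappas, and N. Matni, "Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss," arXiv:2402.05928, 2024.

[8] N. Deb and D. Mukherjee, "Trade-off between dependence and complexity for nonparametric learning—An empirical process approach," arXiv:2401.08978, 2024.

[9] A. B. Habib and I. F. Shihab, "Margin certificates for voting classifiers under mixing dependence," arXiv:2610.24166, 2026.

[10] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surv.*, vol. 2, pp. 107–144, 2005.

[11] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, no. 3, pp. 293–325, 1948.

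[12] J. E. Graver and W. B. Jurkat, "The module structure of integral designs," *J. Combin. Theory Ser. A*, vol. 15, pp. 75–90, 1973.

[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Proc. Adv. Neural Inf. Process. Syst.*, vol. 28, 2015.

[14] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," in *Proc. Innov. Theor. Comput. Sci.*, 2018.

[15] I. A. Ibragimov, "A note on the central limit theorem for dependent random variables," *Theory Probab. Appl.*, vol. 20, pp. 135–141, 1975.

[16] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, no. 1, pp. 1–7, 1979.

[17] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, vol. 21, pp. 364–379, 1941.

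[18] M. Peligrad, "An invariance principle for φ-mixing sequences," *Ann. Probab.*, vol. 13, no. 4, pp. 1304–1313, 1985.
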